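\documentclass{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\G}{\mathbb{G}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\reg}{\mathrm{reg}}

\title{Memoryless $\frac12$-Equilibria Always Exist in Concurrent Reachability Games,\\ but Regret Below $1-\frac1m$ Can Require Exponentially Many Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study memoryless $\varepsilon$-equilibria of $m$-player concurrent reachability games, with probabilities written as rational combinations of the basis of a radical extension of $\Q$. For every fixed $m\ge2$, we show that the threshold for polynomial size is $\varepsilon=1-1/m$. For every fixed $\varepsilon$ below it, there are games with an exact rational equilibrium in which every memoryless $\varepsilon$-equilibrium, together with its basis, has exponential size. For every fixed $\varepsilon$ above it, a rational memoryless $\varepsilon$-equilibrium can be computed in polynomial time. In contrast, every game has a memoryless $\frac12$-equilibrium over $\R$, whatever the number of players. Below the threshold, bounded-bit realizability is NP-complete even without payoff constraints.
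\end{abstract}

\section{Introduction}\label{sec:intro}

An equilibrium of a state-based game is useful to a system designer only if its strategies can be stored. This is the usual reason for preferring \emph{memoryless} strategies, which consist of one distribution per state. A memoryless strategy can still be a large object, since its probabilities must also be written down.

Rajasekaran, Raskin, and Vardi~\cite{RRV} recently made this second cost part of the problem. In their realizability problems for concurrent reachability games, each probability is an $\ell$-bit rational, or a combination of the basis elements of a radical extension with $\ell$-bit coefficients. They prove that these problems are NP-complete in the presence of payoff constraints. They also raise two possibilities. The first is that memoryless $\varepsilon$-equilibria might always exist over $\R$ once the constraints are dropped. The second is that radical extensions might give much better approximations than $\Q$ does.

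This paper asks how much can be guaranteed inside their numerical framework. For which $\varepsilon$ does every $m$-player game have a memoryless $\varepsilon$-equilibrium of polynomial size, and does the answer depend on the field? Throughout, $\varepsilon$ is additive and is measured from the initial state. We prove four results.

\begin{enumerate}
\item \emph{An unconditional lower bound} (Theorem~\ref{thm:lower}). Fix $m\ge2$ and $\varepsilon<1-1/m$. For every large $n$, there is an $m$-player game with $O(n)$ states and two actions that has an exact rational memoryless Nash equilibrium. Yet any memoryless $\varepsilon$-equilibrium with $\ell$-bit coefficients, over a basis of $d$ radicals written with $s$ bits each, has $d^2(\ell+s)>2^{n-1}$.

\item \emph{A matching upper bound} (Theorem~\ref{thm:upper}). For fixed $m$ and fixed $\varepsilon>1-1/m$, a rational memoryless $\varepsilon$-equilibrium can be computed in polynomial time. The game need not terminate, and its goals need not be absorbing.

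\item \emph{Hardness without constraints} (Theorem~\ref{thm:np}). For fixed $m\ge2$ and fixed rational $\varepsilon\in[0,1-1/m)$, the $\ell$-bit realizability problem is NP-complete without payoff constraints. This holds even if $\ell$ exceeds any prescribed polynomial in the size of the game.

\item \emph{Existence over $\R$} (Theorems~\ref{thm:half} and~\ref{thm:exp}). Every game, with any number of players, has a memoryless $\frac12$-equilibrium. For fixed $\varepsilon>\frac12$, rationals with exponentially many bits suffice.
\end{enumerate}

The contrast is sharpest when $m\ge3$ and $\frac12<\varepsilon<1-\frac1m$. In this range, a rational memoryless $\varepsilon$-equilibrium always exists. It may nevertheless be exponentially large over every radical extension, and deciding whether a small one exists is NP-complete. As $m$ grows, the regret forced on small profiles approaches the trivial bound of $1$, while the regret forced on unrestricted memoryless profiles never exceeds $\frac12$.

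\section{Preliminaries}\label{sec:prelim}

We use the model of~\cite{RRV}.

\begin{definition}[Game]
A game $\G=\langle Q,q_0,\Pi,A,\delta,(R_i)_{i\in\Pi}\rangle$ has a finite state set $Q$, an initial state $q_0$, players $\Pi=\{1,\dots,m\}$, a finite action set $A$, a transition function $\delta:Q\times A^\Pi\to\mathsf{Dist}(Q)$ with rational probabilities, and goals $R_i\subseteq Q$. The payoff of Player~$i$ is the probability that $R_i$ is visited.
\end{definition}

We write $|\G|$ for the length of the encoding of $\G$. The function $\delta$ may be given as an explicit table, or as a compressible table of disjoint rows with don't-care symbols~\cite{RRV}. For fixed $m$ the two encodings are polynomially equivalent.

A \emph{memoryless profile} $\pi$ consists of maps $\pi_i:Q\to\mathsf{Dist}(A)$. A \emph{policy} is a deterministic memoryless strategy. A memoryless profile induces a Markov chain $\G\times\pi$. For each $i$, it also induces a Markov decision process $\G_i\times\pi$ in which only Player~$i$ is free. We denote their transition probabilities by $E_\pi(q,q')$ and $h_{i,\pi}(q,a,q')$.

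\begin{definition}[Regret]
The \emph{compliance probability} $\rho_i(\pi)$ is the payoff of Player~$i$ under $\pi$. The \emph{deviation probability} $\nu_i(\pi)$ is the supremum of her payoffs over all unilateral deviations, with arbitrary memory and probabilities. The \emph{regret} of $\pi$ is
\[
\reg(\pi)=\max_{i\in\Pi}\bigl(\nu_i(\pi)-\rho_i(\pi)\bigr).
\]
The profile is an \emph{$\varepsilon$-equilibrium} if $\reg(\pi)\le\varepsilon$, and a \emph{Nash equilibrium} if $\reg(\pi)=0$.
\end{definition}

For memoryless $\pi$, the value $\nu_i(\pi)$ is attained by a policy. For rational data, the value and an optimal policy can be computed in polynomial time~\cite{Puterman}.

\begin{definition}[$\ell$-bit-representable Profile]
Let $B=\{b_0=1,b_1,\dots,b_{d-1}\}$ be a $\Q$-basis of a field $K\subseteq\R$ of degree $d$. A number $\sum_k a_kb_k$ is \emph{$\ell$-bit-representable} if each $a_k$ is a fraction that can be written in binary with at most $\ell$ bits. A memoryless profile is $\ell$-bit-representable if all its probabilities are.
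\end{definition}

We must also account for the size of the basis. We say that $B$ has \emph{height at most $s$}, where $s\ge1$, if for each $k$ the following hold: all conjugates of $b_k$ have modulus at most $2^s$, and $D_kb_k$ is an algebraic integer for some positive integer $D_k\le2^s$.

Suppose that each $b_k$ is a product of real radicals of positive rationals, written with at most $s$ bits. Then $B$ has height at most $s$. Indeed, the product of the denominators of the radicands serves as $D_k$, and the product of their numerators bounds the conjugates. Our lower bounds use only the height, so they also cover number fields that are not radical. The field $\Q$ is the case $d=s=1$.

\begin{definition}[Unconstrained $\ell$-bit $\varepsilon$-Equilibrium Realizability]
Given $\G$ and a number $\ell$ in unary, decide whether $\G$ has an $\ell$-bit-representable memoryless $\varepsilon$-equilibrium.
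\end{definition}

\section{Prior Work}\label{sec:prior}

Memoryless $\varepsilon$-equilibria can fail to exist for small $\varepsilon$. Flesch, Thuijsman, and Vrieze~\cite{FTV} gave a three-player example and Simon~\cite{Simon} gave a two-player example. Hansen and Raskin~\cite{HR} explain how both become reachability games. The first possibility raised in~\cite{RRV} therefore cannot hold for all $\varepsilon>0$. On the positive side, exact memoryless equilibria exist in deterministic turn-based games~\cite{AMS}. For concurrent games, we know of no earlier guarantee for memoryless profiles by a constant below $1$ that is independent of the number of players.

Hansen, Kouck\'y, and Miltersen~\cite{HKM} showed that the game \emph{Purgatory} requires doubly exponentially small probabilities. The closest predecessor of our lower bound is the \emph{Purgatory Duel} of Chatterjee, Hansen, and Ibsen-Jensen~\cite{CHI}, which extends this phenomenon to $\varepsilon$-equilibria. Their argument passes through $\varepsilon$-optimal strategies in a zero-sum game of value $\frac12$, and so it cannot go past $\varepsilon=\frac12$. We use their duel as a component and analyze it directly. What we add is the $m$-player construction that reaches $1-1/m$, and the proof that no construction goes further.

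Asadi, Brice, Chatterjee, and Thejaswini~\cite{ABCT} exhibit doubly exponentially small probabilities in exact constrained equilibria of turn-based games. Following Frederiksen and Miltersen~\cite{FM}, they handle such numbers in floating point. Our lower bound concerns the representations of~\cite{RRV} and does not apply to floating point.

The constant $1-1/m$ is known from normal-form games, where it is the best regret achievable with supports of constant size~\cite{DMP,BGR,HRS}. Bit length is not an obstacle in that setting, since rounding a Nash equilibrium gives a small $\varepsilon$-equilibrium for every fixed $\varepsilon>0$. Our upper bound shares with those works the idea of mixing in a best response. It combines this idea with the convexity of occupation measures~\cite{Puterman,EKVY} and with the Nash product~\cite{Nash} as a potential.

The NP-hardness proof of~\cite{RRV} uses payoff constraints and one player per clause. Ummels and Wojtczak~\cite{UW} prove NP-hardness of constrained memoryless Nash realizability with two players. Our reduction for $m\ge3$ uses two independently randomizing players to hold down a third, an idea of Borgs et al.~\cite{Borgs}; see~\cite{team} for related hardness results on graphs.

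\section{General Constructions and Techniques}\label{sec:constructions}

\subsection{Coarse Profiles}

Our lower bounds use a single consequence of $\ell$-bit-representability.

\begin{definition}[Coarse Profile]
A memoryless strategy or profile is \emph{$H$-coarse} if each of its nonzero probabilities is at least $2^{-H}$.
\end{definition}

The next lemma is the classical Liouville estimate.

\begin{lemma}\label{lem:liouville}
Over a basis with $d$ elements and height at most $s$, every $\ell$-bit-representable profile is $2d^2(\ell+s)$-coarse.
\end{lemma}

\begin{proof}
Let $x=\sum_ka_kb_k\neq0$ be $\ell$-bit-representable. Let $D\le2^{d(\ell+s)}$ be the product of all the $D_k$ and all the denominators of the $a_k$. Then $Dx$ is a nonzero algebraic integer, so the product of its images under the $d$ embeddings of $K$ has modulus at least $1$. Each image of $x$ has modulus at most $d\,2^{\ell+s}\le2^{d(\ell+s)}$. Hence
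\[
1\le D^d\,|x|\,2^{d(d-1)(\ell+s)}\le|x|\,2^{2d^2(\ell+s)}.\qedhere
\]
\end{proof}

\begin{remark}
In our constructions we list only the meaningful actions at each state. Any other action name acts as the first listed action. Merging action names in this way preserves coarseness.
\end{remark}

\subsection{The Duel}\label{sec:duel}

Fix $n\ge1$, and put $L=2n+2$ and $\eta=2^{-n}$. The \emph{duel} between Players~$j$ and~$k$ is the two-action Purgatory Duel of~\cite{CHI}. It has a \emph{hub} and states $(e,r)$ for $e\in\{j,k\}$ and $1\le r\le L$. The hub moves to $(j,L)$ or $(k,L)$ with probability $\frac12$ each. At $(e,r)$, Player~$e$ is the \emph{escapee}, her opponent is the \emph{guard}, and $r$ is the \emph{level}. Each of the two chooses a bit, with the following result.
\[
\begin{array}{c|cc}
&\text{guard plays }0&\text{guard plays }1\\\hline
\text{escapee plays }0&\text{move to }(e,r-1)&\text{return to the hub}\\
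\text{escapee plays }1&\text{the guard wins}&\text{move to }(e,r-1)
\end{array}
\]
A move to $(e,0)$ means that the escapee wins. An \emph{attempt} lasts from a departure from the hub until the next return or win.

\begin{lemma}\label{lem:exploit}
Against any $2^n$-coarse strategy of her opponent, a duelist has a policy under which she wins a single attempt with some probability $w>0$ and loses it with probability at most $\eta w$.
\end{lemma}

\begin{proof}
As escapee, she plays $0$ at the levels where the guard plays $0$ with positive probability, and $1$ at the other levels. In this role she never loses, and she wins with positive probability.

It remains to find a policy for her as guard whose losing probability is at most $\eta$ times its winning probability. Let $p_r$ be the probability that the opposing escapee plays $1$ at level $r$, and let $P_r=p_1\cdots p_r$.

\emph{Case 1: some $p_r$ is $0$.} She plays $1$ everywhere, and loses with probability $P_L=0$.

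\emph{Case 2: $\prod_{r\le n+1}(1-p_r)\le\eta/2$.} She plays $1$ above level $n+1$ and $0$ at the remaining levels. Nobody wins before level $n+1$ is reached. Once it is reached, she loses with probability at most $\eta/2$ and wins with the remaining probability, which is at least $\frac12$.

\emph{Case 3: neither case applies.} Since $p_r(1-p_r)\le\frac14$, we have $P_{n+1}\le4^{-(n+1)}/(\eta/2)=\eta/2$. Suppose that $p_r<P_{r-1}/\eta$ for all $r$ with $n+2\le r\le L$. Then $P_r/\eta<(P_{r-1}/\eta)^2$ for these $r$. Applying this $n$ times, starting from $P_{n+1}/\eta\le\frac12$, gives
\[
0<p_L<P_{L-1}/\eta\le2^{-2^n},
\]
which contradicts coarseness. So $P_{r-1}\le\eta p_r$ for some $r$. She plays $0$ at that level and $1$ elsewhere. Nobody wins before level $r$ is reached. Once it is reached, she wins with probability $p_r$ and loses with probability at most $P_{r-1}$.
\end{proof}

A duelist who may use smaller probabilities cannot be exploited at all.

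\begin{lemma}\label{lem:fair}
Each duelist has a rational memoryless strategy such that, against any strategy of her opponent, each of them wins the duel with probability exactly $\frac12$.
\end{lemma}

\begin{proof}
Put $f_r=1/(2^{2^{r-1}}+1)$ and $\varphi_r=1/(2^{2^r}-1)$. Then $\varphi_0=1$, and for $r\ge1$,
\begin{equation}\label{eq:fermat}
f_r\varphi_{r-1}=\varphi_r=(1-f_r)\varphi_{r-1}-f_r.
\end{equation}
At level $r$, the strategy plays $1$ with probability $f_r$ as escapee, and $0$ with probability $f_r$ as guard.

Give the hub the value $0$, the state $(j,r)$ the value $\varphi_r$, and the state $(k,r)$ the value $-\varphi_r$. Give a win of $j$ the value $1$ and a win of $k$ the value $-1$. By~\eqref{eq:fermat}, if either duelist follows the strategy, the value of the current state is a bounded martingale. It therefore converges almost surely. On an endless play it equals $0$ infinitely often and has modulus $\varphi_L>0$ infinitely often, so endless plays have probability $0$. The limit is thus $\pm1$ almost surely, and its mean is $0$.
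\end{proof}

\subsection{The Tournament}

A \emph{contest} between Players~$j$ and~$k$ is a set of states with one \emph{entry} state and two exits, ``$j$ wins'' and ``$k$ wins''. We require every cycle inside a contest to pass through its entry. Other players may also act in it. A duel is a contest whose entry is the hub.

Given disjoint contests $C(j,k)$ for $1\le j<k\le m$, we form a \emph{tournament}. The contest $C(j,k)$ belongs to \emph{round} $k$; we call $j$ its \emph{holder} and $k$ its \emph{challenger}. The game starts at the entry of $C(1,2)$. When Player~$i$ wins a contest of round $k<m$, the game enters $C(i,k+1)$. When she wins a contest of round $m$, it enters an absorbing state $T_i$. The goals are $R_i=\{T_i\}$.

Only one player can win a tournament, while coarse play will let each of them almost win it by deviating. The point that needs care is that two contestants can block the later players by never finishing their contest.

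\begin{lemma}\label{lem:tournament}
Let $\pi$ be a memoryless profile of a tournament. Suppose that, in every contest, each contestant has a policy that wins it with probability at least $1-\alpha$ when all other players follow $\pi$. Then $\reg(\pi)\ge1-1/m-m\alpha$.
\end{lemma}

\begin{proof}
Under $\pi$, the excursions from the entry of a contest are finite, independent, and identically distributed. Hence each contest either ends almost surely or almost surely never ends. Call it \emph{stalled} in the second case.

The first round of Player~$i$ is $\max(i,2)$. Suppose that no contest of an earlier round is stalled. She can then follow $\pi_i$ until her first round, which is reached almost surely, and use the assumed policies from there. This gives $\nu_i(\pi)\ge1-m\alpha$.

If no contest is stalled, this bound holds for every player. Since $\sum_i\rho_i(\pi)\le1$, some player also has $\rho_i(\pi)\le1/m$.

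Otherwise, take a stalled contest $C(j,k)$ with $k$ minimal. As $\max(j,2)\le k$, the bound holds for Player~$j$. Every path to $T_j$ includes a win in $C(j,k)$, so $\rho_j(\pi)=0$.
\end{proof}

\section{Lower Bound for $\Q$ and Its Extensions}\label{sec:lower}

Let $\G_{m,n}$ be the tournament in which every contest is a duel with parameter $n$. Each duel has $2L+1=4n+5$ states.

Suppose first that all players use the strategies of Lemma~\ref{lem:fair}. After any unilateral deviation, each duel still has a duelist who follows her strategy. Conditional on the preceding history, each duel is then won by either side with probability $\frac12$. No deviation changes any payoff, so this profile is a Nash equilibrium.

Now let $\pi$ be any $2^n$-coarse profile. By Lemma~\ref{lem:exploit}, each duelist can win each of her duels with probability at least $w/(w+\eta w)\ge1-\eta$. Lemma~\ref{lem:tournament} then gives $\reg(\pi)\ge1-1/m-m\eta$. Together with Lemma~\ref{lem:liouville}, this proves the lower bound.

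\begin{theorem}\label{thm:lower}
For all $m\ge2$ and $n\ge1$, the game $\G_{m,n}$ has $m$ players, two actions, $\binom m2(4n+5)+m$ states, and transition probabilities in $\{0,\frac12,1\}$. It has a rational memoryless Nash equilibrium. If a memoryless profile $\pi$ is $\ell$-bit-representable over a basis with $d$ elements and height at most $s$, and $d^2(\ell+s)\le2^{n-1}$, then
\[
\reg(\pi)\ \ge\ 1-\frac1m-\frac m{2^n}.
\]
\end{theorem}

The field and its basis may be chosen with full knowledge of the game.

\section{Matching Upper Bound in $\Q$}\label{sec:upper}

We build a profile by repeatedly letting one player mix a best response into her strategy. Expected numbers of visits combine linearly under such mixing. The probability of visiting a non-absorbing goal does not, so we track a lower bound on it that does.

A \emph{stopping rule} $\sigma$ gives each state $q$ nonnegative numbers $\sigma(q,j)$, for $j\in\{0\}\cup\Pi$, with sum at most $1$. For $j\in\Pi$ we require $\sigma(q,j)=0$ unless $q\in R_j$. The rule describes an observer who does not affect the game. At each visit to $q$, before actions are chosen, she stops observing and \emph{credits} $j$ with probability $\sigma(q,j)$. Crediting $0$ means crediting nobody.

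The pair $(\pi,\sigma)$ is \emph{terminating} if the observer stops almost surely. Let $c_j(\pi,\sigma)$ be the probability that she credits Player~$j$. She can do so only in $R_j$, and therefore
\begin{equation}\label{eq:credit}
c_j(\pi,\sigma)\le\rho_j(\pi).
\end{equation}

\begin{lemma}\label{lem:mix}
Given a rational terminating pair $(\pi,\sigma)$, a player $i$, and a rational $t>0$, one can compute in polynomial time a rational terminating pair $(\pi',\sigma')$ with
\[
c_i(\pi',\sigma')=\frac{c_i(\pi,\sigma)+t\,\nu_i(\pi)}{1+t},
\qquad
c_j(\pi',\sigma')=\frac{c_j(\pi,\sigma)}{1+t}\quad\text{for }j\in\Pi\setminus\{i\}.
\]
\end{lemma}

\begin{proof}
We change only $\pi_i$ and $\sigma$. Write $h=h_{i,\pi}$, and treat $A$ and $\{0\}\cup\Pi$ as disjoint sets.

A terminating pair that agrees with $\pi$ outside Player~$i$ defines a \emph{flow} $f$. Here $f(q,a)$ is the expected number of times Player~$i$ plays $a$ at $q$ before the observer stops, and $f(q,j)$ is the probability that the observer stops at $q$ and credits $j$. These numbers are finite because $Q$ is finite. With $F(q)=\sum_af(q,a)+\sum_jf(q,j)$, they satisfy
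\begin{equation}\label{eq:flow}
F(q')=[q'=q_0]+\sum_{q,a}f(q,a)\,h(q,a,q').
\end{equation}

Let $f^1$ be the flow of $(\pi,\sigma)$. For $f^2$, let Player~$i$ use an optimal policy in $\G_i\times\pi$. The observer credits $i$ on reaching $R_i$, credits nobody at states from which this policy cannot reach $R_i$, and otherwise continues. This pair is terminating. It credits $i$ with probability $\nu_i(\pi)$ and credits no other player.

Put $f=(f^1+tf^2)/(1+t)$, which again satisfies~\eqref{eq:flow}. On $S=\{q:F(q)>0\}$, set $\sigma'(q,j)=f(q,j)/F(q)$. Outside $S$, set $\sigma'(q,0)=1$. Let $\pi'_i(q)$ be proportional to $(f(q,a))_{a\in A}$, or any pure action if that vector is zero.

By~\eqref{eq:flow}, the new observed process starts in $S$ and stays there. Its substochastic transition matrix is $M(q,q')=\sum_af(q,a)h(q,a,q')/F(q)$. Every state of $S$ carries positive flow in $f^1$ or $f^2$. Both come from terminating pairs, so a stop is reachable from that state along moves of positive flow. Hence $(\pi',\sigma')$ is terminating and $I-M$ is invertible.

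The row vector of expected visits under $(\pi',\sigma')$ is therefore the unique solution of $x=e_{q_0}+xM$. By~\eqref{eq:flow}, this solution is $F$. Thus $c_j(\pi',\sigma')=\sum_qf(q,j)$, which gives the stated values. The computation solves one Markov decision process and two linear systems.
\end{proof}

Fix $m$ and a rational $\gamma\in(0,1)$. The algorithm is as follows.
\begin{enumerate}
\item Start with any profile of policies and with $\sigma(q,0)=1$ for all $q$.
\item While some Player~$i$ has $c_i<\nu_i(\pi)/m-\gamma$, apply Lemma~\ref{lem:mix} to her with $t=\gamma/(4m)$.
\end{enumerate}
When the loop ends,~\eqref{eq:credit} gives $\rho_i(\pi)\ge\nu_i(\pi)/m-\gamma$ for every $i$.

To count the iterations, put $a_j=c_j+\gamma/2$, $\Phi=\prod_{j\in\Pi}a_j$, and $z=\gamma/4=mt$. Consider an iteration for Player~$i$. We have $a_i<c_i+\gamma<1$, so
\[
\nu_i(\pi)>m(a_i+\gamma/2)\ge ma_i(1+2z).
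\]
The new values satisfy $a_i'\ge(a_i+t\nu_i(\pi))/(1+t)$, and $a_j'\ge a_j/(1+t)$ for $j\ne i$. Since $(1+t)^m\le e^z\le1+z+z^2\le2$,
\[
\frac{\Phi'}{\Phi}\ \ge\ \frac{1+z+2z^2}{1+z+z^2}\ \ge\ 1+\frac{\gamma^2}{32}.
\]
The potential stays between $(\gamma/2)^m$ and $2^m$, so there are $O(m\gamma^{-2}\log(2/\gamma))$ iterations. This number does not depend on the game. The algorithm is thus a composition of a constant number of polynomial-time steps.

\begin{theorem}\label{thm:upper}
Fix $m$ and a rational $\gamma\in(0,1)$. Given an $m$-player game, one can compute in polynomial time a rational memoryless profile $\pi$ with $\rho_i(\pi)\ge\nu_i(\pi)/m-\gamma$ for all $i$. In particular, $\pi$ is a $(1-1/m+\gamma)$-equilibrium and is $\ell$-bit-representable over $\Q$ for some $\ell$ polynomial in $|\G|$. The degrees of the polynomials depend on $m$ and $\gamma$.
\end{theorem}

\section{Realizability Without Payoff Constraints}\label{sec:np}

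Above the threshold, Theorem~\ref{thm:upper} makes every instance positive once $\ell$ exceeds a certain polynomial in $|\G|$. We now show that, below the threshold, the problem stays hard however large that polynomial is.

Fix $m\ge2$ and $\varepsilon\in[0,1-1/m)$. Choose a rational $\kappa\in(0,\frac14]$ with $2m\kappa<1-1/m-\varepsilon$. Let $\phi$ be a 3CNF formula with $N$ clauses, each consisting of three literal \emph{occurrences}. By repeating clauses, we may assume that $N$ exceeds any given constant. We use duels with $n=N$, and assume $\eta\le\kappa$.

We construct in polynomial time an $m$-player game $\G_\phi$ with two properties.
\begin{enumerate}
\item[(Y)] If $\phi$ is satisfiable, then $\G_\phi$ has a memoryless Nash equilibrium with probabilities in $\{0,1/N,1\}$.
\item[(N)] If $\phi$ is unsatisfiable, then every $2^n$-coarse profile has regret at least $1-1/m-2m\kappa>\varepsilon$.
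\end{enumerate}

\subsection{Three or More Players}

The game is a tournament. In $C(j,k)$, the holder $j$ and one fixed player outside $\{j,k\}$ act as \emph{provers}. The contest is the duel between $j$ and $k$, with its hub replaced by a new entry state. All moves that returned to the hub now return to this entry. To \emph{start an attempt} means to move to $(j,L)$ or $(k,L)$ with probability $\frac12$ each.

At the entry, each prover names an occurrence. Two occurrences \emph{clash} if they are distinct occurrences of the same clause, or if their literals are complementary. At the same time, the challenger $k$ chooses one of the following actions.
\begin{itemize}
\item \emph{Withdraw.} Player~$k$ wins with probability $\kappa$, and Player~$j$ wins otherwise.
\item \emph{Audit prover $p$ on clause $X$.} If $p$ named an occurrence of $X$, then $j$ wins. If not, an attempt starts with probability $\kappa/N$, and otherwise the game stays at the entry.
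\item \emph{Compare.} If the named occurrences clash, an attempt starts. Otherwise the game stays at the entry.
\end{itemize}

\begin{lemma}\label{lem:sat3}
For $m\ge3$, this game satisfies \textup{(Y)} and \textup{(N)}.
\end{lemma}

\begin{proof}
(Y) Fix a satisfying assignment and one true occurrence in each clause. All provers choose uniformly among these $N$ occurrences, all challengers withdraw, and arbitrary policies are used at the other states.

A deviator has no effect on a contest in which she is not the challenger. If she is the challenger, call it a \emph{success} when she wins by withdrawing or an attempt starts. Comparing never leaves the entry, because no clash occurs. An audit makes $j$ win with probability $1/N$ and succeeds with probability at most $\kappa/N$. So, for every action, the probability of a success is at most $\kappa$ times the probability of leaving the entry. She therefore wins the contest with probability at most $\kappa$, which withdrawing already achieves.

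(N) Let $\pi$ be $2^n$-coarse. We verify the hypothesis of Lemma~\ref{lem:tournament} with $\alpha=2\kappa$. During attempts, the deviator uses the policy of Lemma~\ref{lem:exploit}.

Consider the challenger. If some prover gives some clause probability $0$, she audits that prover on that clause. Otherwise, select for each prover and each clause an occurrence of positive probability. If the two selections differ on a clause, they contain a clash. If they agree everywhere, they contain complementary literals, since $\phi$ is unsatisfiable. Either way a clash has positive probability, and she compares. In all cases she starts an attempt with positive probability and never loses at the entry. She therefore wins the contest with probability at least $1-\eta$.

Now consider the holder. She names an occurrence uniformly at random, so a clash has positive probability whatever the other prover does. Fix an action of the challenger, and consider one excursion from the entry. After a withdrawal, the holder wins with probability $1-\kappa$ and loses with probability $\kappa$. After an audit or a comparison, she wins with some probability $w>0$ and loses with probability at most $\eta w$. In every case, her winning probability is positive and her losing probability is at most $2\kappa$ times as large. She therefore wins the contest with probability at least $1-2\kappa$, and some policy does at least as well.
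\end{proof}

\subsection{Two Players}

With two players there is no second prover, so we test consistency with a cycle. Put $\mu=\kappa^3/(12N)$. The game has absorbing states $T_1$, $T_2$, and $\bot$, with $R_i=\{T_i\}$. It contains one duel, whose winner $i$ moves to $T_i$. The other states are as follows.
\begin{itemize}
\item At $q_0$, the game \emph{settles} with probability $\mu$. It then moves to $T_1$ with probability $1-\kappa$ and to $T_2$ with probability $\kappa$. If it does not settle, it moves to a uniformly random clause.
\item At a clause, Player~1 chooses one of its occurrences $o$, and the game moves to $\mathrm{gate}(o)$.
\item At $\mathrm{gate}(o)$, Player~1 either \emph{closes}, moving to $\bot$, or \emph{opens}, moving to $\mathrm{fork}(o)$.
\item At $\mathrm{fork}(o)$, Player~2 either \emph{returns} to $q_0$ or \emph{jumps} to an occurrence $o'$ of the complementary literal. A jump enters the duel with probability $\kappa$, and otherwise moves to $\mathrm{gate}(o')$.
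\end{itemize}

\begin{lemma}\label{lem:sat2}
For $m=2$, this game satisfies \textup{(Y)} and \textup{(N)}.
\end{lemma}

\begin{proof}
(Y) Player~1 chooses a true occurrence in every clause and opens exactly the gates of true occurrences. Player~2 always returns. The payoffs are $1-\kappa$ and $\kappa$. Player~1 cannot gain, since her goal is reachable only by settlement. The first jump of a deviating Player~2 leads to a closed gate unless it enters the duel, so it yields at most $\kappa$.

(N) Let $\pi$ be $2^n$-coarse. By Lemma~\ref{lem:exploit}, either player can win the duel with probability at least $1-\eta\ge1-\kappa$. Let $a$ and $b$ be the probabilities, under $\pi$, of settling and of entering the duel. Then $\rho_1+\rho_2\le a+b\le1$. If Player~1 opens every gate, the game almost surely settles or enters the duel. Hence $\nu_1\ge1-\kappa$.

We claim that $\nu_2\ge a+b-3\kappa$. The two regrets then sum to at least $1-4\kappa$, which proves (N).

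If $a\le\kappa$, Player~2 deviates only inside the duel and obtains at least $b-\kappa\ge a+b-2\kappa$.

Suppose that $a>\kappa$. Let $f$ be the probability that, from $q_0$, the game moves to a clause and the first gate reached is closed. Then $a\le\mu+(1-\mu-f)a$, so $\mu+f<\mu/\kappa$. In each clause, select an occurrence that Player~1 chooses with probability at least $\frac13$. Its gate is the first gate reached from $q_0$ with probability at least $1/(6N)$. So this gate is closed with probability at most $6Nf\le\kappa^2/2$.

Since $\phi$ is unsatisfiable, two selected occurrences $o$ and $o'$ are complementary. Player~2 jumps from $o$ to $o'$ and from $o'$ to $o$, and returns at every other fork. Each departure from $q_0$ leads directly to one of these two gates with probability at least $1/(6N)$. It leads to settlement or to another closed gate with probability at most $\mu+f$. The two gates are therefore missed with probability at most $6N\mu/\kappa\le\kappa$.

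Each visit to one of the two gates leads to $\bot$ with probability at most $\kappa^2/2$, to the duel with probability at least $\kappa/2$, and otherwise to the other gate. Once they are reached, the duel is thus missed with probability at most $\kappa$. Player~2 then fails to win it with probability at most $\kappa$. Hence $\nu_2\ge1-3\kappa$, which proves the claim.
\end{proof}

To finish the reduction, fix a basis and an integer $c\ge1$, and set $\ell=|\G_\phi|^c$. For large $N$, the equilibrium in (Y) is $\ell$-bit-representable. Also $2d^2(\ell+s)\le2^N$ for large $N$, so by Lemma~\ref{lem:liouville} property (N) covers every $\ell$-bit-representable profile. This proves NP-hardness. Membership in NP, for unary $\ell$ and an explicit basis, is proved in~\cite{RRV}.

\begin{theorem}\label{thm:np}
Fix $m\ge2$, a rational $\varepsilon\in[0,1-1/m)$, and an integer $c\ge1$. Unconstrained $\ell$-bit $\varepsilon$-equilibrium realizability for $m$-player games is NP-complete, even on instances with $\ell\ge|\G|^c$. This holds over $\Q$ and over every fixed radical extension with a fixed basis of radicals.
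\end{theorem}

\section{The Unrestricted $\R$ Setting}\label{sec:reals}

\subsection{Existence}

The usual fixed-point proof of equilibrium existence fails here, because $\rho_i$ and $\nu_i$ can jump when a probability reaches $0$. We ask for less than a best response: each player should exceed one prescribed threshold whenever she can. To arrange this, we give each player a discount rate that depends on the profile, and we leave her unconstrained when her threshold is out of reach. The second device is familiar from the work of Gale and Mas-Colell~\cite{GM}.

\begin{lemma}\label{lem:threshold}
For every game and all $t_1,\dots,t_m\in(0,1)$, there is a memoryless profile $\pi$ such that each Player~$i$ has $\rho_i(\pi)>t_i$ or $\nu_i(\pi)\le t_i$.
\end{lemma}

\begin{proof}
Let $X_i=\mathsf{Dist}(A)^Q$ and $X=\prod_iX_i$. For $\pi\in X$ and $\lambda\in(0,1]$, let $V_i^{\pi,\lambda}$ be the unique solution of
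\begin{equation}\label{eq:bellman}
V(q)=1\quad(q\in R_i),\qquad
V(q)=(1-\lambda)\max_{a\in A}\sum_{q'}h_{i,\pi}(q,a,q')V(q')\quad(q\notin R_i).
\end{equation}
It is the fixed point of a contraction that depends continuously on $(\pi,\lambda)$, so it is continuous in $(\pi,\lambda)$.

Let $\tau$ be the first time that $R_i$ is visited, with $(1-\lambda)^\infty=0$. By the theory of discounted decision processes~\cite{Puterman}, $V_i^{\pi,\lambda}(q_0)$ is the maximum of $\mathbb E[(1-\lambda)^\tau]$ over the strategies of Player~$i$. It is attained by every memoryless strategy that uses only maximizing actions of~\eqref{eq:bellman} outside $R_i$.

Put $g_i(\pi,\lambda)=V_i^{\pi,\lambda}(q_0)-\lambda$. This function is strictly decreasing in $\lambda$ and is at most $0$ at $\lambda=1$. By monotone convergence, it tends to $\nu_i(\pi)$ as $\lambda\downarrow0$. Therefore
\[
O_i=\{\pi:\nu_i(\pi)>t_i\}=\bigcup_{\lambda\in(0,1]}\{\pi:g_i(\pi,\lambda)>t_i\}
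\]
is open in $X$. For $\pi\in O_i$, there is a unique $\lambda_i(\pi)\in(0,1)$ with $g_i(\pi,\lambda_i(\pi))=t_i$. The map $\lambda_i$ is continuous on $O_i$, because strict inequalities $g_i(\pi,\lambda')>t_i>g_i(\pi,\lambda'')$ persist near $\pi$.

For $\pi\in O_i$, let $\Gamma_i(\pi)\subseteq X_i$ consist of the strategies that, outside $R_i$, use only maximizing actions of~\eqref{eq:bellman} with $\lambda=\lambda_i(\pi)$. For $\pi\notin O_i$, let $\Gamma_i(\pi)=X_i$. Each $\Gamma_i(\pi)$ is a product of faces of simplices, so it is nonempty, compact, and convex.

The graph of $\Gamma_i$ is closed. To see this, let $\pi^k\to\pi$ and $y^k\to y$ with $y^k\in\Gamma_i(\pi^k)$. If $\pi\notin O_i$, there is nothing to prove. If $\pi\in O_i$, then $\pi^k\in O_i$ for large $k$. By continuity, an action that is not maximizing for $\pi$ is not maximizing for $\pi^k$ when $k$ is large. So $y$ gives it probability $0$.

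Kakutani's theorem now gives a profile $\pi$ with $\pi_i\in\Gamma_i(\pi)$ for all $i$. If $\pi\notin O_i$, then $\nu_i(\pi)\le t_i$. If $\pi\in O_i$, then with $\lambda=\lambda_i(\pi)$,
\[
\rho_i(\pi)\ge\mathbb E_\pi[(1-\lambda)^\tau]=V_i^{\pi,\lambda}(q_0)=t_i+\lambda>t_i.\qedhere
\]
\end{proof}

Take every $t_i=\frac12$. In either alternative, $\nu_i(\pi)-\rho_i(\pi)\le\frac12$.

\begin{theorem}\label{thm:half}
Every game, with any number of players, has a memoryless $\frac12$-equilibrium over $\R$.
\end{theorem}

\subsection{Returning to $\Q$}

We now show that exponentially many bits suffice for $\varepsilon>\frac12$, using the method of~\cite{HKM,ABCT}. The first step is a standard perturbation bound; compare~\cite{Solan}.

\begin{lemma}\label{lem:round}
Let $\pi$ be $H$-coarse with $H\ge1$, and let $\gamma\in(0,1)$. There is a memoryless profile $\pi'$ with $\reg(\pi')\le\reg(\pi)+2\gamma$ that is $O(H+\log(m|Q|/\gamma))$-bit-representable over $\Q$.
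\end{lemma}

\begin{proof}
Put $\beta=\gamma/(4m|Q|)$ and $D=\lceil2^{H+1}/\beta\rceil$. Round each probability up or down to a multiple of $1/D$, so that zeros are kept and each distribution still sums to $1$. Each nonzero probability changes by a factor in $[e^{-\beta},e^\beta]$. So each nonzero transition probability changes by a factor in $[e^{-m\beta},e^{m\beta}]$. This holds in $\G\times\pi$, and in every chain obtained by replacing one strategy with a policy.

For chains with a fixed support, the matrix-tree formula expresses a hitting probability as a quotient of two polynomials in the transition probabilities. Both have nonnegative coefficients and degree at most $|Q|$~\cite[Chapter~6, \S3]{FW}. Each hitting probability therefore changes by a factor in $[e^{-\gamma/2},e^{\gamma/2}]$, and hence by at most $\gamma$. The same bound follows for every $\rho_i$ and $\nu_i$.
\end{proof}

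Let $\pi$ be given by Lemma~\ref{lem:threshold} with all $t_i=\frac12$. Let $I=\{i:\rho_i(\pi)>\frac12\}$, and let $Z_i$ be the set of states from which $R_i$ is unreachable in $\G\times\pi$. Consider the following conditions on real unknowns $x_{i,q,a}$, $y_{i,q,a}$, and $w_{i,q}$.
\begin{enumerate}
\item The $x_{i,q,a}$ form a memoryless profile $x$ with the same supports as $\pi$, and $x_{i,q,a}\,y_{i,q,a}=1$ on these supports.
\item All $w_{i,q}$ are nonnegative, and $w_{i,q}=1$ for $q\in R_i$.
\item For $i\in I$, we have $w_{i,q_0}\ge\frac12$, $w_{i,q}=0$ on $Z_i$, and $w_{i,q}=\sum_{q'}E_x(q,q')w_{i,q'}$ outside $R_i\cup Z_i$.
\item For $i\notin I$, we have $w_{i,q_0}\le\frac12$, and $w_{i,q}\ge\sum_{q'}h_{i,x}(q,a,q')w_{i,q'}$ for all $q\notin R_i$ and $a\in A$.
\end{enumerate}
The profile $\pi$ yields a solution. In any solution, $\rho_i(x)=w_{i,q_0}$ for $i\in I$, since the linear system in condition~3 has a unique solution. For $i\notin I$ we have $\nu_i(x)\le w_{i,q_0}$, since the optimal reachability values form the least nonnegative solution of the Bellman inequalities. So every solution gives a $\frac12$-equilibrium.

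We use the following bound of Basu, Pollack, and Roy~\cite{BPR}, in the form stated in~\cite[Lemma~8]{ABCT}. Consider sign conditions on integer polynomials in $k$ variables, of degree at most $D\ge2$ and with $b$-bit coefficients. If they have a solution, then they have one of norm at most $2^{bD^{O(k)}}$.

Our system has polynomially many unknowns and degree at most $m+1$. After clearing denominators, its coefficients have polynomially many bits. The resulting bound on the $y_{i,q,a}$ gives a $2^{|\G|^{O(1)}}$-coarse $\frac12$-equilibrium. We round it by Lemma~\ref{lem:round} with $2\gamma=\varepsilon-\frac12$.

\begin{theorem}\label{thm:exp}
For every $\varepsilon\in(\frac12,1)$, every game $\G$ has a memoryless $\varepsilon$-equilibrium that is $\ell$-bit-representable over $\Q$, where $\ell=2^{|\G|^{O(1)}}+O\bigl(\log\frac1{\varepsilon-1/2}\bigr)$.
\end{theorem}

\section{Discussion}\label{sec:discussion}

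For fixed $m\ge2$ and fixed rational $\varepsilon$, the results give the following picture. The last column refers to unconstrained realizability with $\ell$ at least a sufficiently large polynomial in $|\G|$.

\begin{center}
\begin{tabular}{l|l|l|l}
Range & Exists over $\R$ & Worst-case size & $\ell$-bit realizability\\\hline
$\varepsilon>1-1/m$ & always & polynomial & always positive\\
$1/2<\varepsilon<1-1/m$ & always & exponential & NP-complete\\
$\varepsilon=1/2$, $m\ge3$ & always & at least exponential & NP-complete\\
$0\le\varepsilon<1/2$ & can fail for small $\varepsilon$~\cite{FTV,Simon} & at least exponential & NP-complete
\end{tabular}
\end{center}

Radical extensions do not move the threshold. In fact, their benefit is limited in every individual game. By Lemmas~\ref{lem:liouville} and~\ref{lem:round}, an $\ell$-bit $\varepsilon$-equilibrium over a basis with $d$ elements and height at most $s$ yields a rational $(\varepsilon+2\gamma)$-equilibrium with $O(d^2(\ell+s)+\log(m|Q|/\gamma))$ bits per probability. If an exponentially small loss in accuracy is allowed, the Diophantine gain anticipated in~\cite{RRV} is therefore at most polynomial.

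\section{Conclusion}\label{sec:conc}

Memoryless strategies always achieve regret at most $\frac12$ in concurrent reachability games. When they must also have polynomial size in the representations of~\cite{RRV}, the threshold for $m$ players is $1-1/m$, whichever extension of $\Q$ is used. Unconstrained realizability changes from NP-complete to trivial at the same value, for sufficiently large polynomial $\ell$.

Three questions remain. We have not determined the worst-case size at $\varepsilon=1-1/m$ itself. We do not know whether the degree of the polynomial in Theorem~\ref{thm:upper} must grow as $\gamma$ shrinks. Finally, we have not shown that the constant $\frac12$ in Theorem~\ref{thm:half} is optimal. The examples of~\cite{FTV,Simon} show that the best constant is positive.

\end{document}
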